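\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\K}{\mathit{K}}
\newcommand{\hK}{\widehat{\mathit{K}}}
\newcommand{\Kv}{\mathit{Kv}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LK}{\mathcal{L}_{K}}
\newcommand{\LA}{\mathcal{L}_{!}}
\newcommand{\LE}{\mathcal{L}_{=}}
\newcommand{\SK}{\mathbb{S}_{K}}
\newcommand{\SA}{\mathbb{S}_{!}}
\newcommand{\SE}{\mathbb{S}_{=}}
\newcommand{\ax}[1]{\texttt{#1}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Th}{\mathrm{Th}}

\begin{document}

\title{Knowing That, Knowing Values\\ and Public Inspection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We axiomatize public inspection together with ``knowing the value'' and
``knowing that'', without using equality. For the multi-agent language
PIL+K, left open by van Eijck, Gattinger and Wang, we give a strongly
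complete system whose only rules are modus ponens and necessitation.
We then add public announcements. For countable languages with infinitely
many proposition letters we obtain strong completeness with one further
rule, which names a value by a fresh letter. If there are at least three
constants, finitely many axiom schemata cannot take the place of this rule.
\end{abstract}

\section{Introduction}

A group can be told that something is the case, and it can be shown what
something is: the reading of a meter, say, or a field in a record. The
first kind of update is the subject of public announcement logic (PAL)
\cite{Plaza}. For the second, van Eijck, Gattinger and Wang \cite{EGW}
introduced Public Inspection Logic (PIL). Its formulas are built from
$\Kv_i c$, ``agent $i$ knows the value of $c$'', by Boolean connectives and
operators $[c]$, ``once the value of $c$ has been made public''. Their main
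theorem is a strongly complete axiomatization of this language for any
number of agents.

PIL cannot say that an agent knows a fact, and it cannot nest knowledge.
Yet what matters about a disclosure is often which facts it gives away.

\begin{example}\label{ex:clinic}
An insurer has seen the anonymous records in Table~\ref{tab:clinic} and
knows that one of them belongs to an applicant. Let $p$ say that the
applicant is ill. If the true record is the second one, then disclosing the
year of birth reveals the illness, so $[d]\K p$ holds. Beforehand the
insurer does not know that this will happen: $\neg\K[d]\K p$. She does know
that both fields together would settle the matter:
$\K[c][d](\K p\lor\K\neg p)$.
\end{example}

\begin{table}
\centering
\begin{tabular}{c@{\quad}c@{\quad}c@{\quad}c}
Record & District $c$ & Year of birth $d$ & Ill\\ \hline
1 & A & 1980 & no\\
2 & A & 1990 & yes\\
3 & B & 1980 & no\\
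4 & B & 2000 & yes\\
5 & C & 2000 & no
\end{tabular}
\smallskip
\caption{Anonymous Records}\label{tab:clinic}
\end{table}

These statements can be made in Baltag's Logic of Epistemic Dependency
(LED) \cite{Baltag}, but its proof system needs equality and rigid
constants. In \cite{EGW} it is posed as an open question to axiomatize
languages between PIL and LED without equality, and the extension PIL+K of
PIL by ``knowing that'' is singled out. We answer the question for PIL+K and
for its extension by announcements.

\begin{itemize}
\item PIL+K has a strongly complete axiomatization with only the usual
rules, for arbitrary sets of agents, constants and proposition letters. It
consists of finitely many schemata if there are finitely many constants
(Theorem~\ref{thm:K}).
\item With public announcements added, finitely many schemata, the usual
rules and one naming rule are strongly complete. Here the language is
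countable and has infinitely many letters (Theorem~\ref{thm:A}).
\item In that setting, with at least three constants, no finite set of axiom
schemata is complete with the usual rules alone, even for one agent. The
same holds for a wider class of rules (Theorem~\ref{thm:no}).
\end{itemize}

A variant of the second proof covers the extension by equalities that is
also proposed in \cite{EGW}, for countable languages with infinitely many
constants (Theorem~\ref{thm:E}).

\section{Existing Work}

The operator $\Kv$ appears in \cite{Plaza}. Wang and Fan \cite{WF13,WF14}
axiomatized it together with $\K$ and announcements, by means of a
conditional version $\Kv_i(\varphi,c)$. Ding \cite{Ding} axiomatized
knowledge of functional dependencies. These logics have no inspection.
Besides LED, the recent logics of Baltag and Smets \cite{BS25,BS26} treat
very general exchanges of data. Their axiomatizations use equality and
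terms for hypothetical values, so they do not provide proof systems for the
languages asked about in \cite{EGW}. Table~\ref{tab:lang} gives an overview.

\begin{table}
\[\arraycolsep=5pt
\begin{array}{lllllll}
\text{PAL}+\Kv & \K_i\varphi & \Kv_i c & & [!\varphi]\varphi & & \text{\cite{WF13,WF14}}\\
\text{PIL} & & \Kv_i c & [c]\varphi & & & \text{\cite{EGW}}\\
\LK\ (\text{PIL+K}) & \K_i\varphi & \Kv_i c & [c]\varphi & & & \text{Theorem \ref{thm:K}}\\
\LA & \K_i\varphi & \Kv_i c & [c]\varphi & [!\varphi]\varphi & & \text{Theorems \ref{thm:A}, \ref{thm:no}}\\
\LE & \K_i\varphi & \Kv_i c & [c]\varphi & \text{optional} & c=d & \text{Theorem \ref{thm:E}}\\
\text{LED} & \K_i\varphi & \Kv_i c & [c]\varphi & [!\varphi]\varphi & c=d & \text{\cite{Baltag}, rigid constants}
\end{array}\]
\caption{Languages and Their Axiomatizations}\label{tab:lang}
\end{table}

Closest to our first theorem is the Logic of Functional Dependence (LFD) of
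Baltag and van Benthem \cite{BvB}. If agents are read as variables, PIL+K
translates into LFD. However, the axioms of LFD concern a static modality,
``$\varphi$ holds wherever these variables have their current values'', which
PIL+K cannot express (Example~\ref{ex:static}). Our task is to find out what
remains of those axioms in the dynamic language. The answer is a single
schema, which we name after their Transfer axiom. Our tree model adapts
their unravelling, and it uses the closed sets of constants from \cite{EGW}.

Several other techniques are borrowed. We let updates act on maximally
consistent sets, as Wang and Cao \cite{WC} do for PAL. Rules with a fresh
letter go back to Gabbay \cite{Gabbay}, and we handle ours with forms in the
style of Goldblatt \cite{Goldblatt}. The rule that we use with equality is
of a known kind: values are named by constants in \cite{Baltag}, and
H.~Wang \cite{HWang} has a similar fresh-constant rule for a logic without
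inspection. For the negative result we follow a strategy from algebraic
logic, where undecidability of representability for finite algebras rules
out finite axiomatizations \cite{HH}. The undecidable problem we start from
is due to Evans \cite{Evans}, and was applied to representability in
\cite{HJ}.

\section{PIL with Knowing That}\label{sec:K}

Fix non-empty sets $I$ of agents and $\C$ of constants, and a set $P$ of
proposition letters. In this section their sizes are arbitrary.

\begin{definition}[Syntax]
With $p\in P$, $i\in I$ and $c\in\C$, the formulas of $\LK$ are
\[\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\land\varphi\mid\Kv_i c\mid\K_i\varphi\mid[c]\varphi.\]
We write $\hK_i$ for $\neg\K_i\neg$.
\end{definition}

For $P=\varnothing$ this is exactly the language PIL+K of \cite{EGW}.

\begin{definition}[Models and Semantics]
A model $\M=\langle S,\D,V,(\sim_i)_{i\in I},U\rangle$ consists of non-empty
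sets $S$ of worlds and $\D$ of values, a map $V:S\times\C\to\D$, equivalence
relations $\sim_i$ on $S$, and a map $U:P\to\mathcal{P}(S)$. We write
$s=_c t$ if $V(s,c)=V(t,c)$, and $s=_C t$ if $s=_c t$ for every $c\in C$.
The restriction of $\M$ to $\{t\mid s=_C t\}$ is $\M|^s_C$. The non-Boolean
clauses are:
\[\begin{array}{lll}\hline
\M,s\vDash p&\Leftrightarrow&s\in U(p)\\
\M,s\vDash\Kv_i c&\Leftrightarrow&s=_c t\text{ for all }t\sim_i s\\
\M,s\vDash\K_i\varphi&\Leftrightarrow&\M,t\vDash\varphi\text{ for all }t\sim_i s\\
\M,s\vDash[c]\varphi&\Leftrightarrow&\M|^s_{\{c\}},s\vDash\varphi\\ \hline
\end{array}\]
We write $\Delta\vDash\varphi$ if $\varphi$ holds in every pointed model of $\Delta$.
\end{definition}

From now on $B$ and $C$ denote finite sets of constants. We write $[C]$ for
the sequence of all $[c]$ with $c\in C$, in some fixed order, and $\Kv_i C$
for $\bigwedge_{c\in C}\Kv_i c$. Thus $[C]\varphi$ holds at $\M,s$ iff
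$\varphi$ holds at $\M|^s_C,s$. Since $\M|^s_C=\M|^t_C$ whenever $s=_C t$,
we have
\begin{align}
\M,s\vDash[C]\Kv_i d&\ \Leftrightarrow\ s=_d t\text{ for all }t\sim_i s\text{ with }s=_C t,\label{eq:Kv}\\
\M,s\vDash[C]\K_i\varphi&\ \Leftrightarrow\ \M,t\vDash[C]\varphi\text{ for all }t\sim_i s\text{ with }s=_C t.\label{eq:K}
\end{align}
In \eqref{eq:K} only formulas beginning with $[C]$ are tested at $t$. This
is a real restriction.

\begin{example}\label{ex:static}
View Table~\ref{tab:clinic} as a model with $\C=\{c,d\}$ and one agent, who
cannot tell any two records apart. Worlds 1 and 3 agree on $p$ and on all
formulas beginning with $\K$ or $\Kv$. Inspecting $c$ at these two worlds
gives pointed models that are isomorphic up to renaming values, and so does
inspecting $d$. Hence 1 and 3 satisfy the same formulas of $\LK$. But 1
shares its value of $c$ with a world satisfying $[d]\K p$, and 3 does not.
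\end{example}

\begin{definition}[Proof Systems]
The base system $\mathbb{B}$ has all instances of propositional tautologies,
the S5 axioms for each $\K_i$, and the schemata
\[\begin{array}{l@{\qquad}l}
\ax{DIST}&[c](\varphi\to\psi)\to([c]\varphi\to[c]\psi)\\
\ax{DET}&[c]\neg\varphi\leftrightarrow\neg[c]\varphi\\
\ax{ATOM}&[c]p\leftrightarrow p.
\end{array}\]
Its rules are modus ponens and necessitation for $\K_i$ and $[c]$. The
system $\SK$ adds
\[\begin{array}{l@{\qquad}l}
\ax{COMM}&[c][d]\varphi\leftrightarrow[d][c]\varphi\\
\ax{IDEM}&[c][c]\varphi\leftrightarrow[c]\varphi\\
\ax{LEARN}&[c]\Kv_i c\\
\ax{NF}&\Kv_i c\to[d]\Kv_i c\\
\ax{IR}&\Kv_i c\to([c]\Kv_i d\to\Kv_i d)\\
\ax{INT}&\Kv_i c\to\K_i\Kv_i c
\end{array}\]
and, for $n\ge0$ and pairwise distinct $B_1,\dots,B_n$, the schema \ax{TRANSFER}:
\[\bigwedge_{k=1}^n\bigl([C]\Kv_i B_k\land[B_k]\K_i\psi_k\bigr)\ \land\
\K_i\Bigl(\bigwedge_{k=1}^n[B_k]\psi_k\to[C]\varphi\Bigr)\ \to\ [C]\K_i\varphi.\]
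In all our systems, $\Delta\vdash\varphi$ means that $\delta\to\varphi$ is a
theorem for some finite conjunction $\delta$ of members of $\Delta$.
\end{definition}

The essential addition to the axioms of \cite{EGW,WF14} is \ax{TRANSFER}. It
says that an agent who learns the values of $B_k$ by inspecting $C$ can use
everything she would have learned by inspecting $B_k$ instead, and can
combine these lessons with her prior knowledge. For $n=0$ it is perfect
recall, $\K_i[C]\varphi\to[C]\K_i\varphi$. If $\C$ is finite, there are only
finitely many choices of $C,B_1,\dots,B_n$.

\begin{lemma}\label{lem:sound}
$\SK$ is sound.
\end{lemma}
\begin{proof}
Let the antecedent of \ax{TRANSFER} hold at $s$, and let $t\sim_i s$ and
$s=_C t$. For each $k$ we get $s=_{B_k}t$ by \eqref{eq:Kv}, and so
$\M,t\vDash[B_k]\psi_k$ by \eqref{eq:K}. The last conjunct of the antecedent
gives $\M,t\vDash[C]\varphi$, as \eqref{eq:K} requires. The other axioms and
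the rules are immediate from the semantics and \eqref{eq:Kv}.\qed
\end{proof}

The following facts about maximally consistent sets (MCSs) hold in every
system that has the axioms and rules of $\mathbb{B}$. Put
$\Gamma\,R_i\,\Delta$ if $\{\varphi\mid\K_i\varphi\in\Gamma\}\subseteq\Delta$.
By S5 this is an equivalence relation. The set
$\Gamma^c:=\{\varphi\mid[c]\varphi\in\Gamma\}$ contains all theorems by
necessitation, is closed under modus ponens by \ax{DIST}, and contains
exactly one of $\varphi$ and $\neg\varphi$ by \ax{DET}. So it is an MCS. By
\ax{ATOM} it contains the same letters as $\Gamma$.

In $\SK$ the maps $\Gamma\mapsto\Gamma^c$ commute and are idempotent. Hence
the MCSs $\Gamma^C:=\{\varphi\mid[C]\varphi\in\Gamma\}$ satisfy
$(\Gamma^B)^C=\Gamma^{B\cup C}$. By \ax{INT} and symmetry, $R_i$-related sets
contain the same formulas $\Kv_i d$.

\begin{definition}
Let $\cl_i^\Gamma(C):=\{d\mid\Kv_i d\in\Gamma^C\}$. A possibly infinite set
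$X\subseteq\C$ is \emph{$(i,\Gamma)$-closed} if $\cl_i^\Gamma(B)\subseteq X$
for all finite $B\subseteq X$. There is a \emph{step} from $\Gamma$ to
$\Delta$ with label $(i,X)$ if $X$ is $(i,\Gamma)$-closed and
$\Gamma^B\,R_i\,\Delta^B$ for all finite $B\subseteq X$.
\end{definition}

In that case $\cl_i^\Gamma(B)=\cl_i^\Delta(B)$ for all finite $B\subseteq X$,
so there is a step with the same label from $\Delta$ to $\Gamma$. The next
lemma plays the part that Armstrong's axioms play in \cite{EGW}.

\begin{lemma}\label{lem:closed}
The set $\cl_i^\Gamma(C)$ includes $C$ and is $(i,\Gamma)$-closed.
\end{lemma}
\begin{proof}
For $c\in C$ we have $\Kv_i c\in(\Gamma^C)^c=\Gamma^C$ by \ax{LEARN}. Now let
$B=\{b_1,\dots,b_m\}\subseteq\cl_i^\Gamma(C)$ and $\Kv_i d\in\Gamma^B$. Put
$\Theta_0:=\Gamma^C$ and $\Theta_k:=(\Theta_{k-1})^{b_k}$. By \ax{NF} we have
$\Kv_i d\in(\Gamma^B)^C=\Theta_m$, and also $\Kv_i b_k\in\Theta_{k-1}$ for
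each $k$. So by \ax{IR}, $\Kv_i d\in\Theta_k$ implies
$\Kv_i d\in\Theta_{k-1}$. Thus $\Kv_i d\in\Theta_0=\Gamma^C$.\qed
\end{proof}

\begin{lemma}\label{lem:step}
If $\K_i\varphi\notin\Gamma^C$, then there is a step with label
$(i,\cl_i^\Gamma(C))$ from $\Gamma$ to an MCS $\Delta$ with
$\varphi\notin\Delta^C$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:closed}, any MCS extending
\[\{\neg[C]\varphi\}\cup\{[B]\psi\mid B\subseteq\cl_i^\Gamma(C),\ \K_i\psi\in\Gamma^B\}\]
will do. Suppose this set is inconsistent. Then
$\vdash\bigwedge_k[B_k]\psi_k\to[C]\varphi$ for finitely many
$B_k\subseteq\cl_i^\Gamma(C)$ and $\psi_k$ with $[B_k]\K_i\psi_k\in\Gamma$.
By conjoining the $\psi_k$ that belong to the same set, we may take the
$B_k$ distinct. The definition of $\cl$ gives $[C]\Kv_i B_k\in\Gamma$, and
necessitation puts the last conjunct of the antecedent of \ax{TRANSFER} in
$\Gamma$. So $[C]\K_i\varphi\in\Gamma$, a contradiction.\qed
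\end{proof}

\begin{theorem}[Strong Completeness for $\SK$]\label{thm:K}
For all $\Delta\cup\{\varphi\}\subseteq\LK$ we have $\Delta\vDash\varphi$ iff
$\Delta\vdash\varphi$ in $\SK$.
\end{theorem}
\begin{proof}
Given Lemma~\ref{lem:sound}, it suffices to satisfy an arbitrary MCS $\Gamma_0$.

\begin{definition}[Canonical Tree]
Let $S$ be the set of finite sequences of consecutive labelled steps
starting at $\Gamma_0$, and let $\ell(s)$ be the MCS at which $s$ ends. Join
each sequence to each of its extensions by one step, and give this edge the
label of the step. This makes $S$ a tree. Put $s\sim_i t$ if every edge on
the path between $s$ and $t$ has a label with agent $i$. Let $V(s,c)$ be the
set of all $t$ such that every label $(j,X)$ on the path between $s$ and $t$
has $c\in X$. With $\D:=\mathcal{P}(S)$ and $U(p):=\{s\mid p\in\ell(s)\}$ this
defines a model $\M$.
\end{definition}

The sets $V(s,c)$ are the components of the forest of edges whose label
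contains $c$. So $s=_c t$ iff all labels between $s$ and $t$ contain $c$.

\begin{lemma}[Truth Lemma]
For all $s$ and $C$: $\M,s\vDash[C]\varphi$ iff $\varphi\in\ell(s)^C$.
\end{lemma}

We use induction on $\varphi$. Letters and Boolean connectives are covered
by the facts about MCSs above. For $[c]\psi$, apply the induction hypothesis
to $\psi$ and $C\cup\{c\}$. For the other two cases, observe:
\begin{quote}
$(*)$ If $s\sim_i t$ and $s=_C t$, then each edge between $s$ and $t$ has a
label $(i,X)$ with $C\subseteq X$. Hence $\ell(s)^C\,R_i\,\ell(u)^C$ for each
node $u$ on this path.
\end{quote}

Suppose $\K_i\psi\in\ell(s)^C$. For $t$ as in $(*)$ we get
$\psi\in\ell(t)^C$, so $\M,t\vDash[C]\psi$. By \eqref{eq:K},
$\M,s\vDash[C]\K_i\psi$. If $\K_i\psi\notin\ell(s)^C$, then
Lemmas~\ref{lem:closed} and~\ref{lem:step} give a child $t$ of $s$ with
$s\sim_i t$, $s=_C t$ and $\psi\notin\ell(t)^C$. So $\M,s\nvDash[C]\K_i\psi$.

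Suppose $\Kv_i d\in\ell(s)^C$ and let $t$ be as in $(*)$. Then
$\Kv_i d\in\ell(u)^C$ for each $u$ on the path. The set $X$ on an edge of
the path at $u$ is $(i,\ell(u))$-closed and includes $C$, so it contains
$d$. Hence $s=_d t$, and $\M,s\vDash[C]\Kv_i d$ by \eqref{eq:Kv}. If
$\Kv_i d\notin\ell(s)^C$, put $X:=\cl_i^{\ell(s)}(C)$. By
Lemma~\ref{lem:closed} there is a step from $\ell(s)$ to itself with label
$(i,X)$, and $C\subseteq X$, while $d\notin X$. The corresponding child of
$s$ shows that $\M,s\nvDash[C]\Kv_i d$.

This proves the Truth Lemma. For $C=\varnothing$ it shows that the root
satisfies $\Gamma_0$.\qed
\end{proof}

\section{PIL with Public Announcements}\label{sec:A}

In this section $I$ and $\C$ are finite or countable, and $P$ is countably
infinite.

\begin{definition}
The language $\LA$ extends $\LK$ by the construct $[!\psi]\varphi$. It holds
at $\M,s$ iff $\M,s\vDash\psi$ implies $\M|\psi,s\vDash\varphi$, where
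$\M|\psi$ is the restriction of $\M$ to the worlds satisfying $\psi$.
\end{definition}

The conditional operator $\Kv_i(\psi,c)$ of \cite{WF13} is definable as
$\K_i[!\psi]\Kv_i c$. So $\LA$ has all the operators listed for LED in
\cite[Table 2]{EGW} except equality.

Inspecting $c$ amounts to announcing that $c$ has the value it actually has.
We have no term for that value. But we can say that a letter $q$ happens to
express the right proposition, as far as agent $i$ is concerned. Put
\[N_i(q,c):=q\land[!q]\Kv_i c\land[c]\K_i q.\]
Unfolding the semantics gives
\begin{equation}\label{eq:N}
\M,s\vDash N_i(q,c)\ \Leftrightarrow\ \text{for all }t\sim_i s:\ (\M,t\vDash q\text{ iff }s=_c t).
\end{equation}
In this case we call $q$ a \emph{name} for the value of $c$.

\begin{definition}
The system $\SA$ extends $\mathbb{B}$ by necessitation for $[!\psi]$, by the
following schemata, in which $N$ stands for $N_i(q,c)$,
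\[\begin{array}{l@{\qquad}l}
\ax{!DIST}&[!\psi](\varphi\to\chi)\to([!\psi]\varphi\to[!\psi]\chi)\\
\ax{!ATOM}&[!\psi]p\leftrightarrow(\psi\to p)\\
\ax{!NEG}&[!\psi]\neg\varphi\leftrightarrow(\psi\to\neg[!\psi]\varphi)\\
\ax{!K}&[!\psi]\K_i\varphi\leftrightarrow(\psi\to\K_i(\psi\to[!\psi]\varphi))\\[0.3em]
\ax{NKV}&N\to(\Kv_i c\leftrightarrow\K_i q)\\
\ax{NINS}&N\to([c]\K_i\varphi\leftrightarrow\K_i(q\to[c]\varphi))\\
\ax{NNF}&N\to[d]N\land[!\psi]N\\
\ax{NINT}&N\to\K_i(q\to N)
\end{array}\]
and by the rule
\[\ax{NAME}\qquad\frac{N_i(q,c)\to\varphi}{\varphi}\qquad\text{where $q$ does not occur in $\varphi$.}\]
\end{definition}

The last four schemata say that to know a value is to know its name, that
inspection acts like announcing the name, that names survive updates, and
that a name is a name at each accessible world where it is true. The rule
says that any value can be given a name.

\begin{lemma}\label{lem:soundA}
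$\SA$ is sound.
\end{lemma}
\begin{proof}
The announcement axioms are standard. The schemata \ax{NKV}, \ax{NINS} and
\ax{NINT} follow from \eqref{eq:N} and \eqref{eq:K}. The right side of
\eqref{eq:N} is preserved in restrictions of $\M$ that contain $s$, which
gives \ax{NNF}. For \ax{NAME}, let $\M,s\nvDash\varphi$ and redefine $U(q)$
as $\{t\mid s=_c t\}$. Then $\varphi$ is still false at $s$, and $N_i(q,c)$
is true there.\qed
\end{proof}

If $\Gamma$ is an MCS containing $\psi$, put
$\Gamma^{!\psi}:=\{\varphi\mid[!\psi]\varphi\in\Gamma\}$. Just as for
$\Gamma^c$, necessitation, \ax{!DIST}, \ax{!NEG} and \ax{!ATOM} show that this
is an MCS with the same letters as $\Gamma$.

\begin{definition}
A \emph{labelling} of a model $\M$ is a map $\ell$ from worlds to MCSs such
that for all $s$, $p$, $i$, $\varphi$ and $c$:
\begin{description}
\item[(L1)] $p\in\ell(s)$ iff $\M,s\vDash p$;
\item[(L2)] $\K_i\varphi\in\ell(s)$ iff $\varphi\in\ell(t)$ for all $t\sim_i s$;
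\item[(L3)] there is a $q$ with $N_i(q,c)\in\ell(s)$ such that, for all
$t\sim_i s$, we have $q\in\ell(t)$ iff $s=_c t$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:update}
Let $\ell$ be a labelling of $\M$ and $s$ a world. Then $t\mapsto\ell(t)^c$
is a labelling of $\M|^s_{\{c\}}$. If $\psi\in\ell(s)$, then
$t\mapsto\ell(t)^{!\psi}$ is a labelling of the restriction of $\M$ to
$\{t\mid\psi\in\ell(t)\}$.
\end{lemma}
\begin{proof}
Both updates leave the letters of a label unchanged, and by \ax{NNF} they
keep its formulas $N_i(q,d)$. So (L1) and (L3) are inherited. For (L2), let
$t$ be a remaining world. In the first case, take $q$ as in (L3) for $t$,
$i$ and $c$. By \ax{NINS},
\[\K_i\varphi\in\ell(t)^c\ \Leftrightarrow\ \K_i(q\to[c]\varphi)\in\ell(t).\]
By (L2) and (L3) for $\ell$, the right side says that $\varphi\in\ell(u)^c$
for all $u\sim_i t$ with $t=_c u$, that is, for all remaining $u\sim_i t$.
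In the second case \ax{!K} gives
\[\K_i\varphi\in\ell(t)^{!\psi}\ \Leftrightarrow\ \K_i(\psi\to[!\psi]\varphi)\in\ell(t).\]
By (L2) the right side says that $\varphi\in\ell(u)^{!\psi}$ for all
remaining $u\sim_i t$.\qed
\end{proof}

\begin{lemma}[Truth Lemma for Labellings]\label{lem:truth}
If $\ell$ is a labelling of $\M$, then $\M,s\vDash\varphi$ iff $\varphi\in\ell(s)$.
\end{lemma}
\begin{proof}
We use induction on $\varphi$, for all labelled models at once. Letters,
Boolean connectives and $\K_i$ are immediate. With $q$ as in (L3), \ax{NKV}
shows that $\Kv_i c\in\ell(s)$ iff $\K_i q\in\ell(s)$. By (L2) and (L3) this
holds iff $s=_c t$ for all $t\sim_i s$. For $[c]\chi$, apply the induction
hypothesis to $\chi$ and the first labelling of Lemma~\ref{lem:update}.

Consider $[!\psi]\chi$. By the induction hypothesis, $\psi$ is true exactly
at the worlds $t$ with $\psi\in\ell(t)$. If $s$ is one of them, apply the
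induction hypothesis to $\chi$ and the second labelling of
Lemma~\ref{lem:update}. If not, the formula is true at $s$. It also belongs
to $\ell(s)$: \ax{!NEG} gives $[!\psi]\neg\neg\chi\in\ell(s)$, and
necessitation and \ax{!DIST} remove the double negation.\qed
\end{proof}

To find labellings we need MCSs with enough names. \emph{Forms} are given by
$\pi::=\sharp\mid\varphi\land\pi\mid\hK_j\pi$, and $\pi(\psi)$ is the result
of putting $\psi$ for $\sharp$. An MCS $\Gamma$ is \emph{witnessed} if for
all $\pi$, $i$ and $c$ with $\pi(\top)\in\Gamma$ there is a $q$ with
$\pi(N_i(q,c))\in\Gamma$. In particular, such a set contains some $N_i(q,c)$
for each $i$ and $c$. Let $W$ be the set of witnessed MCSs.

\begin{lemma}\label{lem:wit}
\textup{(a)} A consistent set $\Delta$ in which infinitely many letters do
not occur is included in a member of $W$.
\textup{(b)} If $\Gamma\in W$ and $\K_j\varphi\notin\Gamma$, then there is a
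$\Theta\in W$ with $\Gamma\,R_j\,\Theta$ and $\varphi\notin\Theta$.
\end{lemma}
\begin{proof}
First we show that if $q$ occurs neither in $\chi$ nor in $\pi$, then
\begin{equation}\label{eq:rule}
\vdash\neg(\chi\land\pi(N_i(q,c)))\quad\text{implies}\quad\vdash\neg(\chi\land\pi(\top)).
\end{equation}
We use induction on $\pi$, for all $\chi$. For $\sharp$ this is \ax{NAME}.
For $\psi\land\pi'$, apply the induction hypothesis with $\chi\land\psi$.
For $\hK_j\pi'$, apply it with $\hK_j\chi$, using the fact that in S5 the
formula $\neg(\chi\land\hK_j\beta)$ is provable iff $\neg(\hK_j\chi\land\beta)$
is. Now enumerate all triples of a form, an agent and a constant as
$(\pi_n,i_n,c_n)$, $n\in\mathbb{N}$.

(a) Let $\Delta_0:=\Delta$. If $\Delta_n\cup\{\pi_n(\top)\}$ is consistent,
choose $q$ not occurring in it and let
$\Delta_{n+1}:=\Delta_n\cup\{\pi_n(N_{i_n}(q,c_n))\}$. This set is consistent
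by \eqref{eq:rule}. Otherwise let $\Delta_{n+1}:=\Delta_n$. Extend
$\bigcup_n\Delta_n$ to an MCS. If it contains $\pi_n(\top)$, then the first
case applied at stage $n$. So it is witnessed.

(b) We define formulas $\varphi_n$ with $\hK_j\varphi_n\in\Gamma$, starting
from $\varphi_0:=\neg\varphi$. Suppose
$\hK_j(\varphi_n\land\pi_n(\top))\in\Gamma$. Since $\Gamma$ is witnessed, we
can choose $q$ such that
$\varphi_{n+1}:=\varphi_n\land\pi_n(N_{i_n}(q,c_n))$ satisfies
$\hK_j\varphi_{n+1}\in\Gamma$. Otherwise let $\varphi_{n+1}:=\varphi_n$. Each
$\varphi_n$ implies the earlier ones and $\hK_j\varphi_n\in\Gamma$, so
$\{\varphi_n\mid n\in\mathbb{N}\}\cup\{\psi\mid\K_j\psi\in\Gamma\}$ is
consistent. Extend it to an MCS $\Theta$. If $\pi_n(\top)\in\Theta$, then
$\hK_j(\varphi_n\land\pi_n(\top))\in\Gamma$ because $\Gamma\,R_j\,\Theta$.
So the first case applied at stage $n$, and $\Theta$ is witnessed.\qed
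\end{proof}

For $\Gamma,\Delta\in W$, put $\Gamma\approx_{i,c}\Delta$ if
$\Gamma\,R_i\,\Delta$ and $N_i(q,c)\in\Gamma\cap\Delta$ for some $q$.

\begin{lemma}\label{lem:approx}
Let $\Gamma,\Delta\in W$ with $\Gamma\,R_i\,\Delta$ and $N_i(q,c)\in\Gamma$.
Then $\Gamma\approx_{i,c}\Delta$ iff $q\in\Delta$. Moreover, $\approx_{i,c}$
is an equivalence relation on $W$.
\end{lemma}
\begin{proof}
If $q\in\Delta$, then $N_i(q,c)\in\Delta$ by \ax{NINT}. Conversely, let
$N_i(r,c)\in\Gamma\cap\Delta$. Since $\K_i(q\to[c]q)$ is a theorem, \ax{NINS}
for $q$ gives $[c]\K_i q\in\Gamma$. Then \ax{NINS} for $r$ gives
$\K_i(r\to[c]q)\in\Gamma$. As $r\in\Delta$, we get $[c]q\in\Delta$ and so
$q\in\Delta$.

The relation is symmetric, and it is reflexive because members of $W$ are
witnessed. If $\Gamma\approx_{i,c}\Delta$ by the name $q$, and
$\Delta\approx_{i,c}\Theta$, then the first claim gives $q\in\Theta$. Applied
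again, it gives $\Gamma\approx_{i,c}\Theta$.\qed
\end{proof}

\begin{theorem}[Strong Completeness for $\SA$]\label{thm:A}
Let $I$ and $\C$ be at most countable and $P$ countably infinite. For all
$\Delta\cup\{\varphi\}\subseteq\LA$ we have $\Delta\vDash\varphi$ iff
$\Delta\vdash\varphi$ in $\SA$.
\end{theorem}
\begin{proof}
Given Lemma~\ref{lem:soundA}, it suffices to satisfy a consistent set
$\Delta$. Let $\rho:P\to P$ be an injection that misses infinitely many
letters. On each finite set $\rho$ agrees with a permutation of $P$, and
permutations preserve and reflect theoremhood. So $\rho(\Delta)$ is
consistent. A model of $\rho(\Delta)$ becomes one of $\Delta$ if $p$ is
interpreted as $\rho(p)$. By Lemmas~\ref{lem:wit}(a) and~\ref{lem:truth} it
is therefore enough to build a labelled model in which each member of $W$
is a label.

The relations $\approx_{i,c}$ of different agents need not fit together, so
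we let each agent have her own assignment of values. Define an equivalence
relation on $W\times\C$ by putting $(\Gamma,c)\equiv_i(\Theta,d)$ if $c$ and
$d$ are the same constant and $\Gamma\approx_{i,c}\Theta$. We use only two of
its properties:
\begin{description}
\item[(E1)] $(\Gamma,c)\equiv_i(\Theta,c)$ iff $\Gamma\approx_{i,c}\Theta$;
\item[(E2)] whether $(\Gamma,c)\equiv_i(\Gamma,d)$ does not depend on $i$.
\end{description}

\begin{definition}[Charts and Canonical Model]
Let $\D$ be an infinite set larger than $W\times\C$. An \emph{$i$-chart} is
a map $W\times\C\to\D$ that gives two pairs the same value iff they are
$\equiv_i$-related. A world is a pair $s=(\Gamma,(f_i)_{i\in I})$, where
$\Gamma\in W$, each $f_i$ is an $i$-chart, and $f_i(\Gamma,c)=f_j(\Gamma,c)$
for all $i$, $j$ and $c$. This common value is $V(s,c)$. We put
$\ell(s):=\Gamma$, $U(p):=\{s\mid p\in\ell(s)\}$, and
\[(\Gamma,f)\sim_i(\Theta,f')\quad\text{iff}\quad\Gamma\,R_i\,\Theta\text{ and }f_i=f'_i.\]
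\end{definition}

For every $\Theta\in W$ and every $i$-chart $g$ there is a world
$(\Theta,f')$ with $f'_i=g$. Indeed, for $j\ne i$ put
$f'_j(\Theta,c):=g(\Theta,c)$. By (E2) this is a well-defined injection on
the $\equiv_j$-classes that meet $\{\Theta\}\times\C$. The other classes can
be sent injectively to unused elements of $\D$. Since charts exist, every
member of $W$ is thus a label.

Condition (L1) and the direction from left to right of (L2) hold by
definition. The other direction of (L2) follows from Lemma~\ref{lem:wit}(b)
and the previous paragraph. For (L3), let $s=(\Gamma,f)$ and take any $q$
with $N_i(q,c)\in\Gamma$. For $t=(\Theta,f')$ with $t\sim_i s$, (E1) and
Lemma~\ref{lem:approx} give
\[s=_c t\ \Leftrightarrow\ f_i(\Gamma,c)=f_i(\Theta,c)\ \Leftrightarrow\
\Gamma\approx_{i,c}\Theta\ \Leftrightarrow\ q\in\Theta.\]
So $\ell$ is a labelling.\qed
\end{proof}

\begin{remark}
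The static modality missing in Example~\ref{ex:static} can be added too. Let
$\K_i^C\varphi$ hold at $s$ if $\varphi$ holds at all $t\sim_i s$ with
$s=_C t$. Theorem~\ref{thm:A} remains true with the additional valid schema
\[\bigwedge_{c\in C}N_i(q_c,c)\to\Bigl(\K_i^C\varphi\leftrightarrow\K_i\bigl(\bigwedge_{c\in C}q_c\to\varphi\bigr)\Bigr).\]
The only change is one more case in Lemma~\ref{lem:truth}, which follows
from (L2) on choosing the $q_c$ by (L3).
\end{remark}

\section{Limits of Finite Axiomatization}

The system $\SK$ has no rule like \ax{NAME}. We now show that announcements
force this difference.

A \emph{schema} is built like a formula, but may contain metavariables for
formulas, letters, constants and agents. A \emph{schematic rule} has finitely
many schemata as premises and one as conclusion. Its instances arise by
uniformly replacing the metavariables, without side conditions. Axiom
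schemata count as rules without premises.

\begin{definition}
An \emph{update} of $\M$ is a model obtained from $\M$ by zero or more
inspections, at any worlds, and announcements. A formula is \emph{permanent}
in $\M$ if it holds at all worlds of all updates of $\M$. A schematic rule
is \emph{ordinary} if, for each model, the set of formulas permanent in it
is closed under the rule.
\end{definition}

Valid axiom schemata, modus ponens and the three necessitation rules are
ordinary. So are the rules that replace equivalents under a single
operator. Thus $\SA$ consists of \ax{NAME} and finitely many ordinary rules.

\begin{theorem}\label{thm:no}
Let $P$ be infinite and let $\C$ have at least three elements. Whatever the
number of agents, no finite set of ordinary rules derives all valid formulas
of $\LA$.
\end{theorem}

We will show that such a set would solve an undecidable problem about
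groups. A \emph{table} consists of a finite set $\Sigma$, an element
$1\in\Sigma$, and a set $T\subseteq\Sigma^3$ that contains $(1,g,g)$ and
$(g,1,g)$ for all $g\in\Sigma$. We denote it by $T$. It is \emph{embeddable}
if there is an injection $f$ of $\Sigma$ into a group such that
$f(g)f(h)=f(k)$ for all $(g,h,k)\in T$. The next lemma is essentially due to
Evans \cite{Evans}.

\begin{lemma}\label{lem:evans}
It is undecidable whether a table is embeddable.
\end{lemma}
\begin{proof}
By the Novikov--Boone theorem \cite{Boone} there is a finitely presented
group $H$ for which it is undecidable whether a word $w$ in the generators
and their inverses denotes the identity. Given $w$, let $\Sigma$ consist of
the empty word $1$, all one-letter words, and all prefixes of $w$ and of the
relators. Let $T$ consist of all triples $(u,v,uv)\in\Sigma^3$, the triples
$(a,a^{-1},1)$ for generators $a$, and the triples $(r,1,1)$ for relators
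$r$. Each of the finitely many equivalence relations on $\Sigma$ gives a
quotient table. It suffices to show that $w\ne1$ in $H$ iff some quotient
that separates $w$ from $1$ is embeddable.

If $w\neq1$ in $H$, take the quotient by equality in $H$. Conversely, an
embedding of such a quotient gives a map $f$ from $\Sigma$ to a group that
respects all triples of $T$ and has $f(w)\ne f(1)$. The triples force $f(1)$
to be the identity, $f(a^{-1})$ to be $f(a)^{-1}$, the image of each word to
be the product of the images of its letters, and the image of each relator
to be the identity. So $f$ induces a homomorphism on $H$ whose kernel does
not contain $w$.\qed
\end{proof}

Fix distinct constants $x,y,z$, and call all others \emph{idle}. With each
table we associate a finite structure in which formulas can be evaluated,
although it is not a model.

\begin{definition}[Situations]
Let $T$ be a table, and choose distinct letters $p_\tau$ for $\tau\in T$.
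For $C\subseteq\{x,y,z\}$, put $\tau\,E_C\,\tau'$ if $\tau$ and $\tau'$ agree
in the first coordinate in case $x,y\in C$, in the second in case $y,z\in C$,
and in the third in case $x,z\in C$. A \emph{situation} is a triple
$(A,C,\tau)$ with $\tau\in A\subseteq T$ and $C\subseteq\{x,y,z\}$. We define
$\Vdash$ by the Boolean clauses and, for $d\in\{x,y,z\}$, by
\[\begin{array}{lll}\hline
(A,C,\tau)\Vdash p&\Leftrightarrow&p\text{ is }p_\tau\\
(A,C,\tau)\Vdash\Kv_i d&\Leftrightarrow&C\ne\varnothing\text{, and }\tau\,E_{C\cup\{d\}}\,\tau'\text{ for all }\tau'\in A\text{ with }\tau\,E_C\,\tau'\\
(A,C,\tau)\Vdash\K_i\varphi&\Leftrightarrow&(A,C,\tau')\Vdash\varphi\text{ for all }\tau'\in A\text{ with }\tau\,E_C\,\tau'\\
(A,C,\tau)\Vdash[d]\varphi&\Leftrightarrow&(A,C\cup\{d\},\tau)\Vdash\varphi\\
(A,C,\tau)\Vdash[!\psi]\varphi&\Leftrightarrow&\tau\notin A'\text{ or }(A',C,\tau)\Vdash\varphi\\ \hline
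\end{array}\]
where $A':=\{\tau'\in A\mid(A,C,\tau')\Vdash\psi\}$. For idle $d$, the formula
$\Kv_i d$ is always forced and $[d]\varphi$ is evaluated as $\varphi$. Let
$\Th(T)$ be the set of formulas forced in all situations.
\end{definition}

\begin{lemma}\label{lem:group}
If $T$ is embeddable, then there is a model $\M$ such that $\Th(T)$ is the
set of formulas permanent in $\M$.
\end{lemma}
\begin{proof}
Regard $\Sigma$ as a subset of a group $G$ by the embedding. Enlarging $G$
if necessary, assume $|G|\ge2$. The worlds of $\M$ are the pairs
$(a,\tau)\in G\times T$, and each $\sim_i$ is universal. If $\tau=(g,h,k)$,
then at $(a,\tau)$ the only true letter is $p_\tau$, and
\[x\text{ has value }a,\qquad y\text{ has value }ag,\qquad z\text{ has value }agh=ak.\]
Each idle constant has the same value at all worlds.

Let $s=(a,\tau)$ and $\tau'\in T$. For each $d\in\{x,y,z\}$ there is exactly
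one $a'$ with $s=_d(a',\tau')$. Two worlds that agree on $x$ agree on $y$
iff their triples have the same first coordinate, and on $z$ iff they have
the same third coordinate. Two worlds that agree on $y$ agree on $z$ iff
their triples have the same second coordinate. Hence:
\begin{quote}
$(\dagger)$ For non-empty $C\subseteq\{x,y,z\}$ there is exactly one $a'$ with
$s=_C(a',\tau')$ if $\tau\,E_C\,\tau'$, and there is none otherwise.
\end{quote}

For a situation $(A,C,\tau)$ and $s=(a,\tau)$, let $\M(A,C,s)$ be the
restriction of $\M$ to $\{s'\in G\times A\mid s=_C s'\}$. For each world $s'$
of this model, $\M(A,C,s')=\M(A,C,s)$. We show by induction on $\varphi$ that
\begin{equation}\label{eq:sit}
\M(A,C,s),s\vDash\varphi\quad\text{iff}\quad(A,C,\tau)\Vdash\varphi.
\end{equation}
Letters, Boolean connectives and idle constants are immediate. The triples
occurring in $\M(A,C,s)$ are exactly the $\tau'\in A$ with $\tau\,E_C\,\tau'$.
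This is clear for $C=\varnothing$ and follows from $(\dagger)$ otherwise, and
it settles $\K_i$.

Let $d\in\{x,y,z\}$. If $C=\varnothing$, the model contains all worlds
$(a',\tau)$, so $\Kv_i d$ fails because $|G|\ge2$. Otherwise let
$s'=(a',\tau')$ be a world of the model. By $(\dagger)$ for $C$ and for
$C\cup\{d\}$, we have $s=_d s'$ iff $\tau\,E_{C\cup\{d\}}\,\tau'$. This settles
$\Kv_i d$. Inspecting $d$ at $s$ turns $\M(A,C,s)$ into $\M(A,C\cup\{d\},s)$,
which settles $[d]$. Finally, by the induction hypothesis $\psi$ holds at a
world $(a',\tau')$ of $\M(A,C,s)$ iff $\tau'\in A'$. So if $\psi$ holds at $s$,
announcing it yields $\M(A',C,s)$. This proves \eqref{eq:sit}.

The last two cases also show that each update of $\M$ has the form
$\M(A,C,s)$. Conversely, $\M(A,C,s)$ is obtained from $\M$ by announcing
$\bigvee_{\tau'\in A}p_{\tau'}$ and then inspecting $C$ at $s$. The lemma now
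follows from \eqref{eq:sit}.\qed
\end{proof}

\begin{lemma}\label{lem:valid}
If $\Th(T)$ contains all valid formulas, then $T$ is embeddable.
\end{lemma}
\begin{proof}
Fix an agent and drop her index. For $g\in\Sigma$, let $\alpha_g$, $\beta_g$
and $\gamma_g$ be the disjunctions of those $p_\tau$ for which $g$ is the
first, second and third coordinate of $\tau$, respectively. None of these
disjunctions is empty. Let $\chi$ be the conjunction of the following
formulas, for all $\tau\ne\tau'$ in (i), all $\tau\in T$ and
$d\in\{x,y,z\}$ in (ii), and all $g\in\Sigma$:
\[\begin{array}{l@{\quad}l}
\text{(i)}&\K\neg(p_\tau\land p_{\tau'})\\
\text{(ii)}&\K[d]\hK p_\tau\\
\text{(iii)}&\K[!\alpha_g]([x]\Kv\,y\land[y]\Kv\,x)\\
&\K[!\beta_g]([y]\Kv\,z\land[z]\Kv\,y)\\
&\K[!\gamma_g]([x]\Kv\,z\land[z]\Kv\,x)\\
\text{(iv)}&\K(\alpha_g\to[x][y]\K\alpha_g)
\end{array}\]
Every situation $(T,\varnothing,\tau)$ forces $\chi$. Item (i) is clear, and
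(ii) holds because $E_{\{d\}}$ is universal. The triples with first
coordinate $g$ form an $E_{\{x,y\}}$-class, which gives (iv) and the first
line of (iii). The other two lines follow likewise. So
$\neg\chi\notin\Th(T)$. By assumption $\neg\chi$ is not valid, so $\chi$ holds
at some world of some model.

Consider only the worlds that the agent cannot distinguish from this one.
Let $X$, $Y$ and $Z$ be the sets of values that $x$, $y$ and $z$ take there.
Put
\begin{align*}
\lambda_g&:=\{(V(u,x),V(u,y))\mid u\vDash\alpha_g\},\\
\mu_g&:=\{(V(u,y),V(u,z))\mid u\vDash\beta_g\},\\
\nu_g&:=\{(V(u,x),V(u,z))\mid u\vDash\gamma_g\}.
\end{align*}
By (ii) these relations are total and onto, and by (iii) they are functional
in both directions. So they are bijections $X\to Y$, $Y\to Z$ and $X\to Z$.
We compose maps from left to right. Let $\tau=(g,h,k)\in T$. By (ii), each
value of $x$ occurs at a $p_\tau$-world, and such a world satisfies
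$\alpha_g\land\beta_h\land\gamma_k$. Hence $\lambda_g\mu_h=\nu_k$. In
particular, $\nu_g=\lambda_g\mu_1=\lambda_1\mu_g$ for all $g$.

Let $f(g):=\nu_g\nu_1^{-1}=\lambda_g\lambda_1^{-1}$, a permutation of $X$.
For $(g,h,k)\in T$,
\[f(g)f(h)=\lambda_g\lambda_1^{-1}\,\lambda_1\mu_h\nu_1^{-1}=\nu_k\nu_1^{-1}=f(k).\]
If $f(g)=f(g')$, then $\lambda_g=\lambda_{g'}$. So some $\alpha_g$-world
agrees on $x$ and $y$ with an $\alpha_{g'}$-world. By (iv) the latter
satisfies $\alpha_g$ as well, and (i) gives $g=g'$. Thus $f$ embeds $T$ into
the symmetric group of $X$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:no}]
Suppose a finite set $\mathcal{R}$ of ordinary rules derives all valid
formulas. Choose the letters $p_\tau$ among those not mentioned in
$\mathcal{R}$. If $T$ is embeddable, then $\Th(T)$ is closed under
$\mathcal{R}$ by Lemma~\ref{lem:group}. Conversely, if $\Th(T)$ is closed
under $\mathcal{R}$, then it contains all valid formulas, and $T$ is
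embeddable by Lemma~\ref{lem:valid}.

But we can decide from $T$ whether $\Th(T)$ is closed under $\mathcal{R}$.
Call the set of situations that force a formula its \emph{meaning}. All
agents behave alike, as do all idle constants and all letters other than the
$p_\tau$. So we can list the meanings of $\top$, of the letters and of the
formulas $\Kv_i d$. The connectives act on meanings by finitely many
computable operations on the subsets of a finite set. Closing the list under
these operations computes the set of all meanings. Now consider an instance
of a rule. The meanings of its premises and conclusion depend only on the
meanings of the formulas and letters substituted, and on whether each
substituted constant is $x$, $y$, $z$ or idle. So there are finitely many
cases to check. This contradicts Lemma~\ref{lem:evans}.\qed
\end{proof}

\begin{remark}
By \eqref{eq:sit} and the proof of Lemma~\ref{lem:valid}, $\chi$ is satisfiable
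iff $T$ is embeddable. So $\LA$ is undecidable under the assumptions of
Theorem~\ref{thm:no}. A comparable result for LFD with equality is in
\cite{GP}. Since LED is meant to express all operators of $\LA$
\cite[Sect.~2]{EGW}, this is at odds with the decidability of LED stated in
\cite{Baltag}. None of our proofs relies on that paper.
\end{remark}

\section{PIL with Equality}

Finally we turn to the extension by $c=d$, $\K(c=d)$ and announcements of
$c=d$ suggested in \cite{EGW}. Here a constant whose value is known can serve
as a name, so we need neither letters nor announcements for that purpose.

\begin{definition}
Let $\LE$ be any one of the three extensions of $\LK$ by atoms $c=d$ and by
no announcements, announcements of equalities only, or all announcements.
The atom $c=d$ holds at $s$ iff $V(s,c)=V(s,d)$. The system $\SE$ is obtained
from $\SA$ as follows, with all schemata and rules restricted to the
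available announcements (if there are none, \ax{NNF} is $N\to[d]N$).
\begin{itemize}
\item Add the axioms $c=c$ and $(c=d\land c=e)\to d=e$.
\item Allow equalities in place of $p$ in \ax{ATOM} and \ax{!ATOM}.
\item In the four schemata for names and in \ax{NAME}, replace $q$ by $c=e$
and $N_i(q,c)$ by $c=e\land\Kv_i e$, where $e$ is a constant. In \ax{NAME},
require that $e$ differs from $c$ and does not occur in $\varphi$.
\end{itemize}
\end{definition}

\begin{theorem}[Strong Completeness for $\SE$]\label{thm:E}
Let $I$ and $P$ be at most countable and $\C$ countably infinite. For all
$\Delta\cup\{\varphi\}\subseteq\LE$ we have $\Delta\vDash\varphi$ iff
$\Delta\vdash\varphi$ in $\SE$.
\end{theorem}
\begin{proof}
If $c=e\land\Kv_i e$ holds at $s$, then the right side of \eqref{eq:N} holds
with $c=e$ for $q$. Moreover, $\Kv_i e$ holds at all $t\sim_i s$ and survives
restrictions. So the schemata for names are valid. For \ax{NAME}, reinterpret
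$e$ as having the value $V(s,c)$ everywhere. This gives soundness.

For completeness, make the same replacement throughout Section~\ref{sec:A},
and let (L1) cover equalities too. Lemmas~\ref{lem:update}--\ref{lem:approx}
use only the axioms and rules, the fact that $q$ is an atom, and the fact
that $N_i(q,c)$ implies $q$. So their proofs stand, with fresh constants for
fresh letters. The renaming $\rho$ is likewise applied to constants. It
remains to redefine $\equiv_i$. Put $(\Gamma,c)\equiv_i(\Theta,d)$ if
$\Gamma\,R_i\,\Theta$ and for some $e$ we have
\[\Kv_i e\in\Gamma,\qquad(c=e)\in\Gamma,\qquad(d=e)\in\Theta.\]
The instance of \ax{NINT} in which $c$ is $e$ yields $\Kv_i e\to\K_i\Kv_i e$.
So $R_i$-related sets agree on $\Kv_i e$, which gives symmetry and (E1). The
relation is reflexive because members of $W$ are witnessed. For
transitivity, let $(\Gamma,c)\equiv_i(\Theta,d)$ by $e$ and
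$(\Theta,d)\equiv_i(\Theta',d')$ by $e'$. Then $\Theta$ contains $e=e'$,
$\Kv_i e$ and $\Kv_i e'$, and hence $\K_i(e=e')$ by \ax{NKV}. So
$(d'=e)\in\Theta'$, and $(\Gamma,c)\equiv_i(\Theta',d')$ by $e$.

By the equality axioms and the existence of names,
$(\Gamma,c)\equiv_i(\Gamma,d)$ iff $(c=d)\in\Gamma$. This gives (E2). It also
gives (L1) for equalities in the model built from charts. The rest of the
proof of Theorem~\ref{thm:A} is unchanged.\qed
\end{proof}

\section{Future Work}

The proof of Theorem~\ref{thm:no} needs three constants to compose
bijections. We do not know whether finitely many ordinary rules suffice for
$\LA$ with one or two constants. With more constants, it would be good to
have a transparent infinite family of axioms in place of \ax{NAME}. Such a
family might also cover $\LA$ with finitely many letters, where the rule runs
out of names.

For $\LK$ with infinitely many constants, \ax{TRANSFER} has instances with
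arbitrarily many conjuncts, and we leave open whether their number can be
bounded. Another next step is common knowledge. Compactness fails there, so
the aim would be a weakly complete system that still avoids equality.

\begin{thebibliography}{99}

\bibitem{Baltag}
Baltag, A.: To know is to know the value of a variable. In: Advances in Modal
Logic 11, pp.~135--155. College Publications (2016)

\bibitem{BvB}
Baltag, A., van Benthem, J.: A simple logic of functional dependence. Journal
of Philosophical Logic 50(5), 939--1005 (2021)

\bibitem{BS25}
Baltag, A., Smets, S.: Group knowledge of hypothetical values.
arXiv:2511.22379 (2025)

\bibitem{BS26}
Baltag, A., Smets, S.: The logic of data access and data exchanges.
arXiv:2606.31858 (2026)

\bibitem{Boone}
Boone, W.W.: The word problem. Annals of Mathematics 70, 207--265 (1959)

\bibitem{Ding}
Ding, Y.: Epistemic logic with functional dependency operator.
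arXiv:1706.02048 (2017)

\bibitem{EGW}
van Eijck, J., Gattinger, M., Wang, Y.: Knowing values and public inspection.
In: Logic and Its Applications (ICLA 2017), pp.~77--90. Springer (2017).
arXiv:1609.03338

\bibitem{Evans}
Evans, T.: Embeddability and the word problem. Journal of the London
Mathematical Society 28, 76--80 (1953)

\bibitem{Gabbay}
Gabbay, D.M.: An irreflexivity lemma with applications to axiomatizations of
conditions on tense frames. In: Aspects of Philosophical Logic, pp.~67--89.
Reidel (1981)

\bibitem{Goldblatt}
Goldblatt, R.: Axiomatising the Logic of Computer Programming. LNCS 130.
Springer (1982)

\bibitem{GP}
Gr\"adel, E., P\"utzst\"uck, P.: Logics of dependence and independence: the
local variants. arXiv:2102.10368 (2021)

\bibitem{HH}
Hirsch, R., Hodkinson, I.: Representability is not decidable for finite
relation algebras. Transactions of the AMS 353, 1403--1425 (2001)

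\bibitem{HJ}
Hirsch, R., Jackson, M.: Undecidability of representability as binary
relations. Journal of Symbolic Logic 77(4), 1211--1244 (2012)

\bibitem{Plaza}
Plaza, J.: Logics of public communications. Synthese 158(2), 165--179 (2007).
First published 1989

\bibitem{HWang}
Wang, H.: Knowing-value logic with successor arithmetic. arXiv:2606.31891 (2026)

\bibitem{WC}
Wang, Y., Cao, Q.: On axiomatizations of public announcement logic. Synthese
190, 103--134 (2013)

\bibitem{WF13}
Wang, Y., Fan, J.: Knowing that, knowing what, and public communication:
public announcement logic with Kv operators. In: IJCAI 2013, pp.~1147--1154
(2013)

\bibitem{WF14}
Wang, Y., Fan, J.: Conditionally knowing what. In: Advances in Modal Logic 10.
College Publications (2014)

\end{thebibliography}

\end{document}
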